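# Peak Estimation under Uncertain Time-Varying Delays: an Exact Measure Program and a Complexity Threshold at Unit Delay Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the finite-horizon worst case of a Delay Differential Equation (DDE) with bounded trajectories and one unknown delay satisfying $a\le\tau(t)\le b$ and $-A\le\dot\tau(t)\le B$. Miller, Korda, Magron and Sznaier asked whether occupation measures can treat such delays. For $a>0$ and $B\le1$ we give a Linear Program (LP) over measures in finitely many variables that has no relaxation gap. For each fixed polynomial system, its moment relaxations reach accuracy $\varepsilon$ with Semidefinite Programs (SDPs) of size polynomial in $1/\varepsilon$. Both conditions are necessary for this guarantee. If $B>1$ or $a=0$, there is a fixed system for which approximation is NP-hard with the running cost as input, and every SDP relaxation whose feasible set is independent of that cost has size at least $\exp(\varepsilon^{-c})$. For $a>0$ and $B>1$, the size bound holds for every polynomial system with a single history that meets an explicit nondegeneracy condition. This includes $\dot x(t)=-x(t-\tau(t))$ with history $1-t$ and costs affine in $x$.

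## 1 Introduction

This paper determines which classes of rate-bounded delays allow worst-case analysis by SDPs of polynomial size. The problem is

$$
\begin{aligned}
P^*=\sup_{t^*\in[0,T],\ \tau,\ x_h}\ &p(x(t^*))+\int_0^{t^*}\ell\big(t,x(t),x(t-\tau(t))\big)\,dt\\
&\dot x(t)=f\big(t,x(t),x(t-\tau(t))\big),\qquad x|_{[-b,0]}=x_h\in\mathcal H,\\
&\tau\text{ Lipschitz},\qquad a\le\tau\le b,\qquad -A\le\dot\tau\le B .
\end{aligned}\tag{1}
$$

Peak estimation is the case $\ell=0$. Conversely, a running cost becomes a peak objective after one integrator is added to the state.

Miller, Korda, Magron and Sznaier [1] bounded peaks of DDEs with constant delays by an LP in occupation measures. They conjectured that this LP is exact under a convexity condition, and they posed the extension to rate-bounded time-dependent delays as an open problem [1, Section 6.3.3]. We address that problem with a different LP and do not use the conjecture. For ordinary differential equations, exactness of occupation-measure LPs goes back to Lewis and Vinter [2]. Convergence rates of the moment-Sum of Squares (SOS) hierarchy for optimal control were studied in [3].

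The value $B=1$ is familiar in the delay literature. Elementary Krasovskii terms use $\dot\tau<1$, and other sufficient conditions cover fast-varying delays [4, 5]. See [6] for a recent approach to linear systems. A known delay with $\dot\tau<1$ can be made constant by a change of time [7, 8, 9]. These works do not decide whether faster delays are intrinsically harder. Robust stability of delay systems is known to be NP-hard [10], but there the system is part of the input. Our lower bounds hold for a fixed system with one delay, which can be scalar and linear.

Under the standing assumptions of Section 2.2, the contributions are as follows.

- For $a>0$ and $B\le1$, a measure LP in finitely many variables has value exactly $P^*$, with no convexity assumption (Theorem 3.3).
- In the same range and for a fixed polynomial system, the moment-SOS hierarchy converges at an algebraic rate. With rational data, $P^*$ can be approximated in time polynomial in $1/\varepsilon$ (Theorems 4.1 and 4.2).
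- For $a>0$ and any $B>1$, every nondegenerate polynomial system with a single history needs cost-independent SDP relaxations of size $\exp(\varepsilon^{-c})$. With rational data, approximation is NP-hard (Theorem 5.2).
- For $a=0$, the same lower bounds hold for a planar affine system, however small the positive rate bounds are (Theorem 5.3).

The threshold comes from the motion of the reading position $r(t)=t-\tau(t)$. If $B\le1$, the past is read once and in order. If also $a>0$, a bounded number of synchronized clocks can trace the whole trajectory. If $B>1$, the delay can write many bits into a short stretch of the trajectory and read them repeatedly.

Section 2 fixes notation and states the cited results. Section 3 constructs the measure program, and Section 4 analyzes its moment relaxations. Section 5 gives the lower bounds and the resulting classification. Section 6 concludes. Appendices A and B contain the two constructions behind the lower bounds.

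## 2 Preliminaries

### 2.1 Notation

The nonnegative Borel measures on $K$ form the cone $\mathcal M_+(K)$, and $\langle q,\mu\rangle=\int q\,d\mu$. The $C^1$ norm of a function is the largest sup norm among the function and its first partial derivatives. The arguments of $f$ and $\ell$ are written $(t,x_0,x_1)$.

Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on the system and on sup and Lipschitz bounds for $p,\ell$, but never on the delay function.

### 2.2 Time Delay Systems

A *system* consists of $f,\mathcal H,T,a,b,A,B$. We assume throughout:

- **A1.** $0\le a<b<\infty$, $a<T<\infty$, and $0<A,B<\infty$.
- **A2.** The histories are $x_h(t)=h(t,u(t))$, where $u:[-b,0]\to U$ is Borel and $U$ is a compact box.
- **A3.** All histories, and all solutions on $[0,T]$, stay in a compact box $X\subset\mathbb R^n$.
- **A4.** The functions $f,h,p,\ell$ are Lipschitz on their boxes.

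The system is *polynomial* if $f$ and $h$ are polynomials. It is *rational* if, in addition, all coefficients and parameters are rational. It has a *single history* if $h=h(t)$. A *candidate* is a triple $(\tau,u,t^*)$ admissible in (1).

### 2.3 Semidefinite Relaxations

For a polynomial system, fix a sufficiently large cube $\mathcal K\supset[0,T]\times X^2$. Its required size is specified in the proof of Theorem 4.1, and the lower bounds hold for every choice. Let $\mathcal C_\varepsilon$ be the set of polynomials $\ell$ with degree at most $1/\varepsilon$ and $\|\ell\|_{C^1(\mathcal K)}\le1$.

**Definition 2.1.** Take $p=0$. An *$\varepsilon$-relaxation of size $R$* consists of:

1. an affine section $\mathcal S$ of the cone of $R\times R$ positive semidefinite (PSD) matrices;
2. a point of $\mathcal S$ for each candidate;
3. for each $\ell\in\mathcal C_\varepsilon$, an affine function that equals the objective of each candidate at its point and is at most $P^*+\varepsilon$ on $\mathcal S$.

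The least possible size is $R(\varepsilon)$.

This is the usual model of extended formulations [11, 12]. It covers moment relaxations of any occupation-measure LP in which the cost enters only the objective, whatever auxiliary measures are used.

For a fixed rational system and $p=0$, the *approximation problem* takes an integer $1/\varepsilon$ in unary and a cost $\ell\in\mathcal C_\varepsilon$ with rational coefficients. It asks for $P^*$ within $\varepsilon$.

### 2.4 Degree and Rank Bounds

**Theorem 2.2** (Baldi and Mourrain [13, Theorem 1.7], rescaled). Let $K=\{g_i\ge0\}\subset\mathbb R^k$, $k\ge2$, be nonempty, with $\rho^2-|x|^2$ among the finitely many polynomials $g_i$. There is $C$, depending only on the $g_i$, with the following property. Every nonconstant polynomial $q$ with $q\ge\varepsilon>0$ on $K$ equals $s_0+\sum s_ig_i$, where the $s_i$ are SOS and every term has degree at most
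$$C\Big(\deg q\cdot\max_{[-\rho,\rho]^k}|q|\,/\,\varepsilon\Big)^C .$$

The *PSD rank* of a matrix $M$ is the least $R$ such that $M_{ij}=\operatorname{tr}(Y_iZ_j)$ with PSD matrices of order $R$. A *degree-$d$ pseudo-density* is a function $D$ on $\{0,1\}^k$ with $\mathbb ED=1$ and $\mathbb EDq^2\ge0$ whenever $\deg q\le d/2$. Here $\mathbb E$ is the uniform average.

**Theorem 2.3** (Lee, Raghavendra and Steurer [12, Theorems 3.8 and 5.3]). Let $q:\{0,1\}^k\to[0,1]$ and $\zeta\in(0,1]$, and let $D$ be a degree-$d$ pseudo-density with $\mathbb EDq<-\zeta$. For $\nu\ge2k$, consider the matrix $q(\beta_I)$ indexed by $k$-subsets $I\subset\{1,\dots,\nu\}$ and $\beta\in\{0,1\}^\nu$. Its PSD rank is at least
$$\Big(\frac{c\,\zeta\nu}{d\,k^2\|D\|_\infty\log\nu}\Big)^{d/4}\Big(\frac{\zeta}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Eq},$$
with $c$ universal. For odd $k\ge3$ there is a degree-$k$ pseudo-density with $\|D\|_\infty\le k^{3/2}$ and $\mathbb ED(\sum\beta_i-k/2)^2=0$.

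Apply this with $q=k^{-2}\big((\sum\beta_i-k/2)^2-1/8\big)$, $\zeta=1/(9k^2)$ and $\nu=k^8$. For large odd $k$,

$$\operatorname{rank}_{\rm psd}\Big[\big(\textstyle\sum_{i\in I}\beta_i-\frac k2\big)^2-\frac18\Big]_{I,\beta}\ \ge\ 2^k. \tag{2}$$

The underlying knapsack polynomial is due to Grigoriev. The same shifted matrix is used in [14].

## 3 Peak Measure Program

### 3.1 Assumptions

Sections 3 and 4 assume A1–A4, $a>0$ and $B\le1$. Then $r(t)=t-\tau(t)$ is nondecreasing. Extend $f,h,p,\ell$ to bounded, globally Lipschitz functions by projecting their arguments onto their boxes. By A3 this does not change (1).

### 3.2 Measure-Valued Solution

We cut a trajectory into *strands*, each of which reads the preceding one, and run the strands simultaneously. For a constant delay, this stacking is the method of steps as used by Guinn [15]. Here each strand has its own clock, as in the time transformations of [7, 8, 9], and the clock speeds are controls. The starting points of the strands are stored as constant states, a standard device for coupled endpoint conditions.

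Let $N=\lfloor T/a\rfloor+1$ and $1\le m\le N$. The lifted state is
$$\xi=(t_0,\dots,t_m;\ y_1,\dots,y_m;\ \theta_2,\dots,\theta_m;\ z_2,\dots,z_m).$$
Let $\Xi$ be the box in which $t_0\in[-b,0]$, the other $t_j$ and the $\theta_j$ lie in $[0,T]$, and $y_j,z_j\in X$.

The state evolves in a parameter $s\in[0,2]$. Phase $k\in\{0,1\}$ is the interval $[k,k+1]$, and strands $1,\dots,m-k$ are *active* in it. The controls are $u\in U$ and $v\in V_k$, where $V_k$ is the set of $(v_0,\dots,v_m)\in[0,T+b]^{m+1}$ such that

$$(1-B)v_j\le v_{j-1}\le(1+A)v_j\ \text{ for active }j,\qquad v_m=0\ \text{ if }k=1. \tag{3}$$

With $y_0:=h(t_0,u)$, the dynamics $\xi'=F(\xi,v,u)$ are

$$t_j'=v_j,\qquad y_j'=v_jf(t_j,y_j,y_{j-1}),\qquad \theta_j'=0,\qquad z_j'=0. \tag{4}$$

The payoff is $p(y_m(2))+\int_0^2g\,ds$, where $g=\sum_{j=1}^mv_j\ell(t_j,y_j,y_{j-1})$. The constraint sets are

$$
\begin{aligned}
\Xi_{\rm in}&=\{(\xi,u)\in\Xi\times U:\ t_1=0,\ y_1=h(0,u),\ (t_j,y_j)=(\theta_j,z_j)\text{ for }2\le j\le m\},\\
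\Xi_k&=\{\xi\in\Xi:\ a\le t_j-t_{j-1}\le b\text{ for }1\le j\le m-k\},\\
\Xi_{\rm end}&=\{\xi\in\Xi:\ t_0=0,\ (t_j,y_j)=(\theta_{j+1},z_{j+1})\text{ for }1\le j<m\}.
\end{aligned}
$$

A *lifted path* is a solution of (4) with Borel controls as above and $(\xi(0),u_0)\in\Xi_{\rm in}$ for some $u_0$. Its *defect* is the largest of $\operatorname{dist}(\xi(2),\Xi_{\rm end})$ and the numbers $\operatorname{dist}(\xi(s),\Xi_k)$ for $s\in[k,k+1]$, $k=0,1$.

**Lemma 3.1.** Every candidate has, for some $m\le N$, a lifted path of defect zero whose payoff equals the candidate's objective for all $p,\ell$.

*Proof.* Set $\theta_0=r(0)$ and $\theta_1=0$. While $r(t^*)>\theta_j$, choose $\theta_{j+1}\in(\theta_j,t^*)$ with $r(\theta_{j+1})=\theta_j$. Since $\theta_{j+1}\ge\theta_j+a$, this stops at some $m\le N$ with $r(t^*)\le\theta_m\le t^*$.

In phase 0, let $t_m$ run from $\theta_m$ to $t^*$. In phase 1, freeze $t_m$ and let $t_{m-1}$ run from $r(t^*)$ to $\theta_m$. In both phases put $t_{j-1}=r(t_j)$ for active $j$, and parametrize so that $\sum_jt_j$ is affine in $s$.

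All clocks are nondecreasing, and their total advance is at most $T+b$. The slopes of $r$ lie in $[1-B,1+A]$. Hence $v\in V_k$. Set $y_j=x(t_j)$ and $z_j=x(\theta_j)$, and use the control $u(t_0(s))$. Changing variables in the integral form of the DDE gives (4), and the same change of variables gives the payoff. ∎

The converse holds with a linear error bound. Its proof must allow $B=1$, where $r$ can stall at the discontinuity between history and solution.

**Lemma 3.2.** A lifted path of defect at most $\delta$ has payoff at most $P^*+C\delta$.

*Proof.* Payoffs are bounded, so it suffices to treat $0<\delta<1$.

*Joining the strands.* The end of each strand is within $C\delta$ of the start of the next. Add constants of size $O(\delta)$ to obtain $\tilde t_j,\tilde y_j$ with
$$(\tilde t_1,\tilde y_1)=(t_1,y_1),\qquad \tilde t_0(2)=0,\qquad(\tilde t_j,\tilde y_j)(2)=(\tilde t_{j+1},\tilde y_{j+1})(0)\quad(1\le j<m).$$
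Put $\tilde T=\tilde t_m(2)\le T+C\delta$. For active $j$ define
$$\tilde x(\tilde t_j(s))=\tilde y_j(s),\qquad \tilde r(\tilde t_j(s))=\tilde t_{j-1}(s).$$
By (3) and (4), these are well-defined Lipschitz functions on $[0,\tilde T]$, and $\tilde r$ has slopes in $[1-B,1+A]$. The delay $\tilde\tau(t)=t-\tilde r(t)$ takes values in $[a-C\delta,b+C\delta]$. Extend $\tilde\tau$ as a constant after $\tilde T$, and extend $\tilde r$ accordingly.

Let $\tilde\theta=\tilde t_1(2)$ if $m\ge2$, and $\tilde\theta=\tilde\tau(\tilde T)\ge\tilde T$ if $m=1$. In both cases $\tilde r(\tilde\theta)=0$. Times in $[0,\tilde T]$ before $\tilde\theta$ belong to strand 1, and later times belong to the other strands.

*Repairing the delay.* Let $\pi$ be the projection onto $[a,b]$ and put $\theta=\pi(\tilde\theta)$. Since $\tilde\theta=\tilde\tau(\tilde\theta)$, we have $|\theta-\tilde\theta|\le C\delta$.

We claim that $\pi(\tilde\tau(\theta))=\theta$. This is clear if $\tilde\theta\in[a,b]$. If $\tilde\theta<a$, monotonicity gives $\tilde r(a)\ge0$, so $\tilde\tau(a)\le a$. If $\tilde\theta>b$, it gives $\tilde\tau(b)\ge b$. The claim follows.

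Now set
$$\tau=(1-\delta)\,\pi\circ\tilde\tau+\delta\theta .$$
This delay is admissible and is within $C\delta$ of $\tilde\tau$. Its reading position $r$ has slope at least $\delta$ and vanishes at $\theta$.

*Choosing the history.* For a time $t$ in strand 1, let $s(t)$ be the first parameter with $\tilde t_1(s)=t$. Since $r$ is injective, we can define a Borel history control by
$$\hat u(r(t))=u(s(t))\quad\text{for }0\le t<\min(\theta,\tilde\theta,\tilde T),$$
and $\hat u=u_0$ elsewhere, in particular at $0$. Extend $\tilde x$ to negative times by this history. Let $x$ be the true solution for $(\tau,\hat u)$.

For almost every $t<\min(\theta,\tilde\theta)$, the delayed input in (4) is $h(\tilde r(t)+O(\delta),u(s(t)))$. For $t>\max(\theta,\tilde\theta)$ it is $\tilde x(\tilde r(t))+O(\delta)$, and both $\tilde r(t)$ and $r(t)$ are nonnegative. In either case the input equals $\tilde x(r(t))+O(\delta)$. The remaining times have measure $O(\delta)$.

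Thus $\tilde x$ satisfies the integral equation of $x$ with error $O(\delta)$. Grönwall's inequality gives $|x-\tilde x|\le C\delta$ up to $t^*=\min(T,\tilde T)$. The same comparison of inputs shows that the objective of $(\tau,\hat u,t^*)$ differs from the payoff by $O(\delta)$. ∎

### 3.3 Measure Program

For each $m\le N$, with the sets belonging to that $m$, introduce the following measures.

| Role | Measure |
|---|---|
| Initial | $\mu_0^m\in\mathcal M_+(\Xi_{\rm in})$ |
| Change of phase | $\mu_1^m\in\mathcal M_+(\Xi)$ |
| Peak | $\mu_2^m\in\mathcal M_+(\Xi_{\rm end})$ |
| Occupation, $k=0,1$ | $\bar\mu_k^m\in\mathcal M_+(\Omega_k)$, where $\Omega_k=[k,k+1]\times\Xi_k\times V_k\times U$ |

Write $\mathcal L\phi=\partial_s\phi+F\cdot\nabla_\xi\phi$. The measure program is

$$
\begin{aligned}
p^*=\sup\ &\sum_{m=1}^N\Big(\langle p(y_m),\mu_2^m\rangle+\langle g,\bar\mu_0^m+\bar\mu_1^m\rangle\Big)\\
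&\sum_m\langle1,\mu_0^m\rangle=1,\\
&\langle\phi(k+1,\cdot),\mu_{k+1}^m\rangle-\langle\phi(k,\cdot),\mu_k^m\rangle=\langle\mathcal L\phi,\bar\mu_k^m\rangle\qquad\forall m,\ k,\ \phi\in C^1 .
\end{aligned}\tag{5}
$$

Each measure involves $O(nN)+\dim U$ variables.

**Theorem 3.3.** Under A1–A4, if $a>0$ and $B\le1$, then $p^*=P^*$.

The proof uses the dual functions constructed next.

### 3.4 Function Program

**Lemma 3.4.** For each $m$ and $0<\varepsilon<1/2$ there are polynomials $\phi_0,\phi_1$ in $(s,\xi)$ such that

$$
\begin{aligned}
P^*+C\varepsilon-\phi_0(0,\xi)&\ge\varepsilon&&\text{on }\Xi_{\rm in},&
-\mathcal L\phi_k-g&\ge\varepsilon&&\text{on }\Omega_k,\\
\phi_0(1,\xi)-\phi_1(1,\xi)&\ge\varepsilon&&\text{on }\Xi,&
\phi_1(2,\xi)-p(y_m)&\ge\varepsilon&&\text{on }\Xi_{\rm end}.
\end{aligned}\tag{6}
$$

Their degrees, and their $C^1$ norms on any cube fixed in advance, are at most $\varepsilon^{-C}$.

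*Proof.* Let $D_k=\operatorname{dist}(\cdot,\Xi_k)$. For $s\in[-1,k+1]$ define the unconstrained value functions
$$W_k(s,\xi)=\sup\Big\{\int_s^{k+1}(g-\varepsilon^{-1}D_k)\,ds'+\Psi_k(\xi(k+1))\Big\}.$$
The supremum is over solutions of (4) that start from $\xi$ at $s$ and have controls in $V_k\times U$. The terminal rewards are
$$\Psi_1=p(y_m)-\varepsilon^{-1}\operatorname{dist}(\cdot,\Xi_{\rm end}),\qquad\Psi_0=W_1(1,\cdot).$$
By Grönwall's inequality, the $W_k$ have sup norms and Lipschitz constants $O(1/\varepsilon)$ on bounded sets.

Lifted paths have bounded speed and bounded defect, and each phase has length one. A path of defect $\delta$ therefore pays a penalty of at least $c\delta^2/\varepsilon$. Lemmas 3.1 and 3.2 give

$$P^*\le\max_m\max_{\Xi_{\rm in}}W_0(0,\cdot)\le P^*+\sup_{\delta\ge0}\big(C\delta-c\delta^2/\varepsilon\big)\le P^*+C\varepsilon. \tag{7}$$

Using a constant control for a short time shows that $\mathcal LW_k+g\le\varepsilon^{-1}D_k$ for every $(v,u)\in V_k\times U$, wherever $W_k$ is differentiable. Extend $W_k$ as a constant in $s$ beyond each end of its interval. Convolve it with a smooth probability kernel of radius $\varepsilon^2$ that samples only earlier values of $s$.

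The result $\hat W_k$ is within $C\varepsilon$ of $W_k$ and has second derivatives $O(\varepsilon^{-3})$. Since $F,g,D_k$ are Lipschitz and $D_k$ vanishes on $\Xi_k$, we have $\mathcal L\hat W_k+g\le C\varepsilon$ on $\Omega_k$.

A tensor Bernstein polynomial of degree $\varepsilon^{-C}$ approximates $\hat W_k$ within $\varepsilon$ in $C^1$ on a fixed cube containing all the sets involved. Add $C'\varepsilon(4-s-k)$ to it, with $C'$ large, to obtain (6). ∎

*Proof of Theorem 3.3.* The occupation and endpoint measures of the paths in Lemma 3.1 are feasible, so $p^*\ge P^*$. For any feasible measures, (6) and the Liouville equations bound the $m$th term of the objective by
$$\langle\phi_1(1,\cdot)-\phi_0(1,\cdot),\mu_1^m\rangle+\langle\phi_0(0,\cdot),\mu_0^m\rangle\le(P^*+C\varepsilon)\langle1,\mu_0^m\rangle .$$
Sum over $m$ and let $\varepsilon\to0$. ∎

## 4 Peak Moment Program

### 4.1 Moment Program

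Let $f,h,p,\ell$ be polynomials. Describe each support in (5) by polynomial inequalities, including a redundant ball constraint.

The order-$d$ relaxation replaces each measure by a linear functional on polynomials of degree at most $2d$, with PSD moment and localizing matrices. It imposes the mass constraint and every polynomial Liouville equation whose terms have degree at most $2d$. Denote its value by $p_d^*$.

**Theorem 4.1.** Let the system be polynomial, with $a>0$ and $B\le1$. For polynomial $p,\ell$ and large $d$,
$$0\le p_d^*-P^*\le Cd^{-c}.$$
For fixed polynomial $p$ and $\varepsilon<1/2$, a single order $d\le\varepsilon^{-C}$ gives accuracy $\varepsilon$ for all $\ell\in\mathcal C_\varepsilon$. In particular, $R(\varepsilon)\le\varepsilon^{-C}$.

*Proof.* Choose $\mathcal K$ so that it contains every argument $(t_j,y_j,y_{j-1})$ of $\ell$ when the lifted variables range over the cubes of Theorem 2.2. This choice depends only on the system.

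For $\ell\in\mathcal C_\varepsilon$, and also for any fixed polynomial $\ell$, the left sides of (6) then have degrees and sup norms at most $\varepsilon^{-C}$ on those cubes. Theorem 2.2 gives them SOS representations of degree $\varepsilon^{-C'}$. Hence they are nonnegative under the functionals of any order $d\ge\varepsilon^{-C'}$. The computation in the proof of Theorem 3.3 now gives $p_d^*\le P^*+C\varepsilon$. Rescaling $\varepsilon$ gives both upper estimates.

The feasible set does not depend on $\ell$, and Lemma 3.1 gives a feasible point for each candidate. The number of variables is fixed, so the SDP has size polynomial in $d$. ∎

### 4.2 Computational Complexity

**Theorem 4.2.** For a fixed rational system with $a>0$ and $B\le1$, the approximation problem is solvable in polynomial time.

*Proof.* By (7), it suffices to approximate the penalized control problem, which has fixed dimension. Split each phase into steps of length $\Delta$.

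With the state frozen, the average of $(F,g)$ over one step is a convex combination of its values at a bounded number of controls, by Carathéodory's theorem. Conversely, each such combination is realized by a piecewise constant control. Round the weights and controls to $\Delta$-nets and the states to a $\Delta^2$-grid. This produces a layered graph with at most $\Delta^{-C}$ edges, starting from a net of $\Xi_{\rm in}$.

The state error per step is $O(\Delta^2)$. By Grönwall's inequality, paths in the graph and lifted paths approximate each other within $O(\Delta)$. Their penalized payoffs differ by $O(\Delta/\varepsilon)$. Take $\Delta=\varepsilon^2$, compute a longest path, and rescale $\varepsilon$. ∎

The exponents in Theorems 4.1 and 4.2 depend on the system, in particular on $n$ and $T/a$.

## 5 Lower Bounds

### 5.1 Encoding Cuts

For a graph $G$ on $\{1,\dots,\nu\}$, let $\operatorname{cut}_G(\beta)=\sum_{\{i,j\}\in G}|\beta_i-\beta_j|$. By convexity, its maximum over $[0,1]^\nu$ is the maximum cut value $\operatorname{mc}(G)$.

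Consider a polynomial system with a single history, so that $\tau$ determines $x$. A *sampled functional* is a sum of at most $\nu^C$ terms $\psi(x(t'),x(r(t')))$. Each time $t'\in[0,T]$ is fixed, and each $\psi$ has sup norm and Lipschitz constant at most $\nu^C$ on $\mathcal K$.

**Lemma 5.1.** Suppose that for all large $\nu$ there are sampled functionals $\Phi_0$ and $\Phi_{ij}$, $i<j$, and admissible delays $\tau_\beta$, $\beta\in\{0,1\}^\nu$, with the following properties. Uniformly in $G$, $\tau$ and $\beta$,

$$\Phi_G(\tau):=\Phi_0(\tau)+\sum_{\{i,j\}\in G}\Phi_{ij}(\tau)\le\operatorname{mc}(G)+o(1), \tag{8}$$

$$|\Phi_0(\tau_\beta)|+\sum_{i<j}\big|\Phi_{ij}(\tau_\beta)-|\beta_i-\beta_j|\big|=o(1). \tag{9}$$

Then $R(\varepsilon)\ge\exp(\varepsilon^{-c})$ for small $\varepsilon$. If the system is rational and the functionals can be computed to any inverse-polynomial accuracy in polynomial time, then the approximation problem is NP-hard.

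*Proof.* We first turn the functionals into running costs. Replace each $\psi$ by a Bernstein approximation, unless it is already a polynomial of degree at most two. Replace evaluation at $t'$ by integration against
$$\frac{(1-(t-t')^2/\rho^2)^D}{\int_0^T(1-(s-t')^2/\rho^2)^D\,ds},$$
where $\rho$ is an integer exceeding the side of $\mathcal K$. This kernel is nonnegative, has $C^1$ norm $O(D^{3/2})$, and has mean distance $O(D^{-1/2})$ from $t'$.

The map $t\mapsto(x(t),x(r(t)))$ is Lipschitz uniformly in $\tau$. Degrees polynomial in $\nu$ therefore change each functional by at most $\nu^{-3}$. We may thus assume that the errors in (8) and (9) are at most $0.01$, and that $\Phi_G=\int_0^T\ell_G\,dt$ with
$$\deg\ell_G\le K,\qquad\|\ell_G\|_{C^1(\mathcal K)}\le K/2,\qquad K=\nu^C .$$

Let $\varepsilon\le1/(100K)$. The cost $\ell=\frac12+\ell_G/K$ lies in $\mathcal C_\varepsilon$ and is nonnegative, so $t^*=T$ is optimal. Hence $K(P^*-T/2)$ is within $0.01$ of $\operatorname{mc}(G)$. Maximum cut is NP-hard [16], which proves the second claim.

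Now take an $\varepsilon$-relaxation of size $R$. An affine function that is nonnegative on $\mathcal S$ agrees there with $\operatorname{tr}(Y\,\cdot)+\gamma$ for some $Y\succeq0$ and $\gamma\ge0$. This follows from SDP duality on the smallest face of the PSD cone containing $\mathcal S$, where Slater's condition holds; compare [11]. Consequently
$$M_1(G,\beta)=\operatorname{mc}(G)+0.02-\Phi_G(\tau_\beta)$$
has PSD rank at most $R+1$.

Let $e_0=\Phi_0(\tau_\beta)$ and $e_{ij}=\Phi_{ij}(\tau_\beta)-|\beta_i-\beta_j|$, with positive and negative parts $e_{ij}^\pm$. By (9),
$$M_2(G,\beta)=\Big(0.105+e_0-\sum_{i<j}e_{ij}^-\Big)+\sum_{\{i,j\}\in G}e_{ij}^++\sum_{\{i,j\}\notin G}e_{ij}^-$$
is a sum of at most $\nu^2$ nonnegative rank-one matrices. Moreover,
$$M_1+M_2=\operatorname{mc}(G)+\tfrac18-\operatorname{cut}_G(\beta).$$

When $G$ is the clique on a set $I$ of odd size $k$, this equals the entry of the matrix in (2). PSD rank is subadditive, so $R+1+\nu^2\ge2^k$ for $\nu=k^8$. Choose the largest odd $k$ for which $\varepsilon\le1/(100K)$. ∎

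### 5.2 Fast-Varying Delays

Let $a>0$, and let the system be polynomial with a single history. Let $x^\circ$ be the solution for $\tau\equiv a$. For $\vartheta\in[a,b]$ put
$$\Gamma_0(\vartheta)=f(0,h(0),h(-\vartheta)),\qquad\Gamma_1(\vartheta)=f(a,x^\circ(a),h(a-\vartheta)).$$
The following condition says that the delay is visible in the velocity at times $0$ and $a$.

- **A5.** There are row vectors $c_0,c_1$ and a number $\kappa>0$ such that, on $[a,b]$,
$$c_0\big(\Gamma_0(\vartheta)-\Gamma_0(a)\big)\ge\kappa(\vartheta-a),\qquad c_1\big(\Gamma_1(a)-\Gamma_1(\vartheta)\big)\ge\kappa(\vartheta-a).$$
Moreover, $c_2=c_1\partial_{x_1}f(a,x^\circ(a),h(0))$ satisfies $c_2\Gamma_0(a)>0$ and $c_2\Gamma_0'(a)\ne0$.

**Theorem 5.2.** Let a polynomial system with a single history satisfy A1–A5, with $a>0$ and $B>1$. Then $R(\varepsilon)\ge\exp(\varepsilon^{-c})$ for small $\varepsilon$. If the system is rational, the approximation problem is NP-hard.

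Both conclusions hold already for concave quadratic costs
$$\ell=\ell^0(t)+\ell^1(t)x_0-\ell^2(t)|x_0|^2,\qquad\ell^2\ge0\text{ on }[0,T].$$
If $f=F_0(t)x_0+F_1(t,x_1)$, they hold for affine costs, with $\ell^2=0$.

*Proof.* See Appendix A. ∎

**Example.** For a scalar equation, A5 holds if $\partial_{x_1}f$ has no zero on $[0,T]\times X^2$ and $\dot h$ has everywhere the same strict sign as $\Gamma_0(a)$. Take $c_1=-c_0=\operatorname{sign}(\dot h\,\partial_{x_1}f)$. In particular, consider
$$\dot x(t)=-x(t-\tau(t)),\qquad x_h(t)=1-t,\qquad1\le\tau\le2,\qquad|\dot\tau|\le B,\qquad T=2,$$
with $B$ rational. The worst case of a running cost affine in $x$ can be approximated in polynomial time if $B\le1$. It is NP-hard to approximate for every fixed $B>1$.

### 5.3 Vanishing Delays

**Theorem 5.3.** Let $a=0$, and let $A,B,b,T$ be positive. The system
$$\dot x^1=1,\qquad\dot x^2(t)=x^1(t)-x^1(t-\tau(t)),\qquad x_h(t)=(t,0)$$
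has $R(\varepsilon)\ge\exp(\varepsilon^{-c})$ for small $\varepsilon$. For rational parameters its approximation problem is NP-hard. The costs used here depend on both $x_0$ and $x_1$.

*Proof.* See Appendix B. ∎

### 5.4 Classification

**Corollary 5.4.** Fix $a,b,A,B,T$ satisfying A1. Every polynomial system with these parameters that satisfies A2–A3 has $R(\varepsilon)\le\varepsilon^{-O(1)}$ if and only if $a>0$ and $B\le1$.

*Proof.* Combine Theorems 4.1, 5.2 and 5.3. For Theorem 5.2 use $\dot x=-x(t-\tau)$ with history $1-t$, which satisfies A5 for all $0<a<b$. ∎

**Remark.** The lower bounds are optimal up to the value of $c$. The costs span a space of dimension $D=\varepsilon^{-O(1)}$, and the candidates form a bounded set in its dual. Cover this set by $(C/\varepsilon)^D$ balls of radius $\varepsilon/2$ centered in it. Enclose each ball in a polytope with $C^D$ vertices that lies in the doubled ball. The convex hull of these polytopes gives $R(\varepsilon)\le\exp(\varepsilon^{-C})$.

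## 6 Conclusion

For one rate-bounded delay on a finite horizon, occupation measures give an exact program when the delay is bounded away from zero and grows no faster than time. For polynomial systems, its moment hierarchy converges at an algebraic rate. In every other case covered by A1, there are systems for which no choice of auxiliary measures or consistency constraints gives cost-independent SDP relaxations of polynomial size.

The lower bounds concern the worst cost in $\mathcal C_\varepsilon$. They do not exclude a small certificate for a particular cost, or an exact measure program whose hierarchy converges slowly. No exponent has been optimized, and the numerical performance of (5) has not been tested. The sharp exponent for $B>1$ is left open.

## Appendix A. Proof of Theorem 5.2

The intended delay writes $\nu$ bits near time $0$ and sweeps over them repeatedly near time $a$. A small offset in the reading position produces, in $\dot x$, the product of that offset with a stored bit. We construct functionals that measure these products and penalize every other behavior. Throughout, $\nu$ is large and constants are independent of it.

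### A.1 Reference Delay

Set
$$\eta=\nu^{-19},\qquad\omega=\nu^{-15},\qquad\delta=\nu^{-32},\qquad\rho_l=\omega+l\eta\ \ (0\le l\le2\nu),\qquad t_R=a+\rho_{2\nu}.$$
The reference delay $\bar\tau$ equals $a$ on $[0,t_R]$. It then performs one *round* for each ordered pair $(i,j)$ of distinct vertices. In a round, $\bar r(t)=t-\bar\tau(t)$

1. descends from $\rho_{2\nu}$ to $\rho_0$ with slope $1-B<0$;
2. waits at $\rho_0$ for time $\delta$;
3. ascends to $\rho_{2\nu}$ with slope $1+A$.

Descents and ascents are called *sweeps*. The rounds fill a *reading window* of length $O(\nu^3\eta)=O(\omega/\nu)$, after which $\bar\tau$ is constant. Let $\bar x$ be the corresponding solution, and let $J_0(t),J_1(t)$ be the Jacobians $\partial_{x_0}f,\partial_{x_1}f$ along it.

For an arbitrary admissible $\tau$, write
$$\sigma=\tau-a\ge0,\qquad e=r-\bar r,\qquad w=x-\bar x.$$
Define four nonnegative deviations and a combined error:
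$$Y=\sum_{l\text{ even}}\sigma(\rho_l),\qquad Z=|w(t_R)|^2,\qquad Q=\sigma(t_R),\qquad S=\sum_{\rm sweeps}|e({\rm end})-e({\rm start})|,$$
$$\mathcal E=Y+Z+Q+\omega S+\omega^4 .$$
If $f=F_0(t)x_0+F_1(t,x_1)$, define $Z=0$ instead. Below, $Z$ arises only from second derivatives of $f$ in $(x_0,x_0)$ and $(x_0,x_1)$, and these vanish in that case.

### A.2 Writing

On $[0,2\omega]$ the equation reads only the history, so $\dot x$ is uniformly Lipschitz there. Let $\sigma_*$ be the maximum of $\sigma$ on this interval. Then $\sigma_*\le\min(b,Y+C\omega)$, and Grönwall's inequality gives $|w|\le C\omega\sigma_*$. Hence, on $[0,2\omega]$,

$$|w|^2\le C\omega^2(Y+\omega^2),\qquad\dot w=\sigma\,\Gamma_0'(a)+O(Y+\omega^2). \tag{10}$$

On the same interval, Taylor expansion in $x_0$ gives
$$
\begin{aligned}
c_0(\dot w-J_0w)(t)&=c_0\big[f(t,x(t),h(t-\tau(t)))-f(t,x(t),h(t-a))\big]+O(|w|^2)\\
&=c_0\big[\Gamma_0(\tau(t))-\Gamma_0(a)\big]+O(\omega\sigma(t)+|w|^2).
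\end{aligned}
$$
Let $\hat Y$ be the sum of the left side over $t=\rho_l$ with $l$ even. By A5 and (10),

$$\hat Y\ge cY-C\nu\omega^4,\qquad\text{and }\ |\hat Y|\le C\nu\omega^4\ \text{ if }Y=0. \tag{11}$$

Put $\lambda=\min(A,B)$. Comparing with the two neighboring even points gives $\sigma(\rho_{2i-1})\le\lambda\eta+Y$. Thus $\beta_i:=\min\{1,\sigma(\rho_{2i-1})/(\lambda\eta)\}\in[0,1]$ satisfies

$$\sigma(\rho_{2i-1})=\lambda\eta\beta_i+O(Y). \tag{12}$$

### A.3 Reading

The sweeps use the extreme admissible slopes. Therefore $e$ is nondecreasing on descents and nonincreasing on ascents. During the wait of round $(i,j)$ it changes by $\delta\alpha_{ij}$ for some $\alpha_{ij}\in[1-B,1+A]$.

Let $E$ be the maximum of $|e|$ on the reading window. Since $e(t_R)=-Q$ and $\nu^2\delta=\omega^2$,
$$S\le C\omega/\nu,\qquad E\le Q+S+C\omega^2,\qquad E^2\le C\mathcal E .$$
On this window $\bar r\in[\omega,2\omega]$ and $r\le2\omega$. Moreover,
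$$|x(r)-\bar x(\bar r)|\le C(E+\omega\sigma_*),\qquad|w|\le C(|w(t_R)|+E+\omega\sigma_*),$$
the second bound by Grönwall's inequality. Define
$$q(t)=c_1\big[\dot w(t)-J_0(t)w(t)-J_1(t)w(\bar r(t))\big].$$
Taylor expansion along the reference gives
$$q(t)=c_1J_1(t)\big[x(r(t))-x(\bar r(t))\big]+O(\mathcal E).$$

The bracket equals $\dot x(\bar r(t))e(t)+O(E^2+Q)$. Indeed, if $Q\le\omega/2$, then $r(t)\in[0,2\omega]$, where $\dot x$ is Lipschitz. If $Q>\omega/2$, then $E\le CQ$, so the bracket and $\dot x(\bar r)e$ are both $O(Q)$.

We have $c_1J_1(t)=c_2+O(\omega)$. The known scalar $\gamma(t)=c_1J_1(t)\dot{\bar x}(\bar r(t))$ therefore equals $c_2\Gamma_0(a)+O(\omega)$ and is bounded away from zero. Put $\chi=c_2\Gamma_0'(a)/c_2\Gamma_0(a)\ne0$. Using (10) and $E\omega^2\le E^2+\omega^4$, we obtain the main identity

$$M(t):=q(t)/\gamma(t)=e(t)\big(1+\chi\,\sigma(\bar r(t))\big)+O(\mathcal E). \tag{13}$$

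The left side is an affine function of values of $x$ and $\dot x$ at fixed times. We now build three measurements.

*The sweeps.* Let $\hat S$ be the sum of $M({\rm end})-M({\rm start})$ over descents, minus the same sum over ascents. At the ends of a sweep, $\sigma(\bar r)\le Y$. So (13) and the monotonicity of $e$ give

$$\hat S=S+O(\nu^2\mathcal E). \tag{14}$$

*The products.* In round $(i,j)$, let $t_k^-$ and $t_k^+$ be the times at which $\bar r$ passes $\rho_{2k-1}$ going down and going up. Then $e(t_k^+)-e(t_k^-)=\delta\alpha_{ij}+O(S)$. By (12) and (13),

$$
\begin{aligned}
L_{ij}&:=\chi^{-1}\big[M(t_i^+)-M(t_i^-)-M(t_j^+)+M(t_j^-)\big]\\
&=\lambda\eta\delta\,\alpha_{ij}(\beta_i-\beta_j)+O(S+\mathcal E).
\end{aligned}\tag{15}
$$

*The starting position.* Put $\hat Q=-q(t_R)$, $\rho=\rho_{2\nu}$ and $H(s)=c_1f(a,x^\circ(a),x(s))$. Expanding $f(t_R,x(t_R),x(\rho))$ about the reference gives
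$$
\begin{aligned}
\hat Q&=c_1\big[f(t_R,x(t_R),x(\rho))-f(t_R,x(t_R),x(\rho-Q))\big]+O(Y+Z+\omega^4)\\
&=H(\rho)-H(\rho-Q)+O\big((\omega+\sqrt Z)Q+Y+Z+\omega^4\big).
\end{aligned}
$$
On $[0,\rho]$ we have $H'=c_2\Gamma_0(a)+O(Y+\omega)$. On $[a-b,0]$, A5 gives $H(0)-H(s)\ge\kappa|s|$. Since $Q\le b-a$, it follows that $H(\rho)-H(\rho-Q)\ge cQ-CY$. Young's inequality absorbs the term $\sqrt Z\,Q$, and we get

$$\hat Q\ge cQ-C(Y+Z+\omega^4),\qquad\text{and }\ |\hat Q|\le C(Z+\omega^4)\ \text{ if }Y=Q=0. \tag{16}$$

### A.4 The Cut Functionals

Let $K_0=\lambda(A+B)\eta\delta$, a constant multiple of $\nu^{-51}$. Define
$$\Pi=\nu^3\hat S+\nu^6\hat Q+\nu^7(\hat Y+Z),\qquad\Phi_0=-\Pi/K_0,\qquad\Phi_{ij}=(L_{ij}+L_{ji})/K_0 .$$

*Proof of (8).* By (11), (14) and (16), for large $\nu$,
$$\Pi\ge\tfrac12\nu^3(S+Q+Y+Z)-C\nu^8\omega^4 .$$
Since $|\alpha_{ij}-\alpha_{ji}|\le A+B$, equation (15) gives
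$$\sum_{\{i,j\}\in G}(L_{ij}+L_{ji})\le K_0\operatorname{cut}_G(\beta)+C\nu^2(S+\mathcal E).$$
Subtract the first inequality from the second and use $\nu^8\omega^4=\nu^{-52}$. This yields $\Phi_G\le\operatorname{mc}(G)+O(1/\nu)$.

*Proof of (9).* Given $\beta\in\{0,1\}^\nu$, let $\tau_\beta$ equal $a$ on $[0,t_R]$, except for a symmetric tent of height $\lambda\eta\beta_i$ on each $[\rho_{2i-2},\rho_{2i}]$. On sweeps, give $r$ the slope of $\bar r$. On the wait of round $(i,j)$, give it slope $1+A$ if $\beta_i>\beta_j$ and slope $1-B$ otherwise. After the last round keep the delay constant.

This delay is admissible. Its slopes lie in $[-A,B]$, and it is at most $a+O(\omega)<b$. It equals $\bar\tau$ during the first descent. Afterwards $\bar\tau\ge a+2\nu\eta/(B-1)$, while $|e|\le C\omega^2=o(\nu\eta)$.

For $\tau_\beta$ we have $Y=Q=S=0$. The tents have total area $O(\nu\eta^2)$, so Grönwall's inequality gives $Z\le C\omega^4$. Now (11), (14) and (16) give $|\Phi_0|=O(1/\nu)$. Equation (15) gives $\Phi_{ij}=|\beta_i-\beta_j|+O(\nu^{-9})$. This proves (9).

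*Form of the costs.* Apart from the term $-\nu^7Z/K_0$, the functionals are affine in polynomially many values of $x$ and $\dot x$ at fixed times, with polynomially bounded coefficients. The derivative $\dot x$ is uniformly Lipschitz on $[0,T]$, so difference quotients of step $\nu^{-C}$ can replace its values without affecting (8) and (9). The results are sampled functionals of $x(t)$ alone. The kernels in Lemma 5.1 are nonnegative, so the costs have the stated form.

For a rational system, $c_0$ and $c_1$ can be taken rational, since A5 persists under small changes of them. All sampling times are then rational. Euler's method computes $\bar x$, and hence every coefficient, to any inverse-polynomial accuracy in polynomial time. Lemma 5.1 completes the proof. ∎

## Appendix B. Proof of Theorem 5.3

A short delay lets the trajectory fill a two-dimensional array. We copy bits along its rows and columns, as in grid tiling reductions [17].

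Here $x^1(t)=t$ and, for $t\ge0$, $x^2(t)=\int_0^t\tau$. Set $\eta=\nu^{-3}$ and $\bar\tau=(\nu+\frac12)\eta$. For a small rational constant $\kappa>0$, define
$$w(t)=\frac{x^2(t)-\bar\tau x^1(t)}{\kappa\eta^2}.$$
The quantities $w(t)$, $w(r(t))$ and $\tau(t)$ are linear functions of $(x(t),x(r(t)))$. Also $\dot w=(\tau-\bar\tau)/(\kappa\eta^2)$ for $t>0$, and $w$ is $O(\nu^6)$-Lipschitz on $[-b,T]$.

For $0\le k\le2\nu^2+\nu$, cell $k$ is the interval $[k\eta,(k+1)\eta]$. These cells lie in $[0,T]$ for large $\nu$. Put
$$t_k^-=(k+\tfrac14)\eta,\qquad t_k^+=(k+\tfrac34)\eta,\qquad w_k=w(t_k^-),$$
$$Y=\sum_k\Big(|\tau(t_k^-)-\bar\tau|+|\tau(t_k^+)-\bar\tau|+\int_{t_k^-}^{t_k^+}|\tau-\bar\tau|\,dt\Big).$$
Since $t_k^+-\bar\tau=t_{k-\nu}^-$ and $t_k^--\bar\tau=t_{k-\nu-1}^+$, for $k\ge\nu+1$ we have

$$
\begin{aligned}
w(t_k^+)&=w_k+O(\nu^6Y),\\
w(r(t_k^+))&=w_{k-\nu}+O(\nu^6Y),\\
w(r(t_k^-))&=w_{k-\nu-1}+O(\nu^6Y).
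\end{aligned}\tag{17}
$$

The indices $k(i,j)=i\nu+j(\nu+1)$, for $1\le i,j\le\nu$, are distinct. Subtracting $\nu$ lowers $i$ by one, and subtracting $\nu+1$ lowers $j$ by one. Choose piecewise linear $1$-Lipschitz functions $D_1,D_2:\mathbb R\to[0,1]$ with $D_1(2\alpha+\alpha')=\alpha$ and $D_2(2\alpha+\alpha')=\alpha'$ for $\alpha,\alpha'\in\{0,1\}$.

Let $S$ be the sum of the following mismatches:

- $|D_2(w(t))-D_2(w(r(t)))|$ at $t=t^+_{k(i,j)}$, for $i\ge2$;
- $|D_1(w(t))-D_1(w(r(t)))|$ at $t=t^-_{k(i,j)}$, for $j\ge2$;
- $|D_1(w_{k(i,i)})-D_2(w_{k(i,i)})|$, for every $i$.

Define
$$\Phi_0=-\nu^2S-\nu^{10}Y,\qquad\Phi_{ij}=|D_1(w_{k(i,j)})-D_2(w_{k(i,j)})|.$$

For any admissible delay, put $\beta_i=D_1(w_{k(i,i)})\in[0,1]$. Sum the mismatches along row $i$ and along column $j$, and apply (17). This gives
$$\Phi_{ij}\le|\beta_i-\beta_j|+2S+C\nu^7Y .$$
There are fewer than $\nu^2/2$ pairs, so (8) holds for large $\nu$.

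For (9), fix a smooth function $\psi$ supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Given $\beta\in\{0,1\}^\nu$, set
$$w(t)=\sum_{i,j}(2\beta_i+\beta_j)\,\psi\big(t/\eta-k(i,j)\big),\qquad\tau_\beta=\bar\tau+\kappa\eta^2\dot w .$$
Then $\tau_\beta=\bar\tau+O(\eta)$ lies in $[0,b]$ for large $\nu$. Also $|\dot\tau_\beta|\le3\kappa\|\psi''\|_\infty\le\min(A,B)$ for small $\kappa$. For this delay $Y=S=0$ and $\Phi_{ij}=|\beta_i-\beta_j|$.

Finally, replace the integrals in $Y$ by Riemann sums with polynomially many points. This changes $\Phi_0$ by $o(1)$ uniformly in $\tau$. The functionals are now sampled and explicit, and Lemma 5.1 applies. ∎
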